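\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\II}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\pa}[1]{\left(#1\right)}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\alg}{\textsc{Crowd-UCB}}

\title{Optimal Regret for Online Influence Maximization\\ with Local Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the online influence maximization problem of Olkhovskaya, Neu and Lugosi. In each of $T$ rounds a learner seeds one node of a fresh random graph, earns the size of its component, and sees only its degree. We give an algorithm whose regret against the top $\alpha$-quantile, divided by the largest expected influence, is of order
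$\min\{\log(e+\alpha T\delta^2)/(\alpha\delta),\sqrt{T/\alpha}\}$
when expected degrees are of order one. The algorithm knows neither $T$ nor the degree gap $\delta$. For Chung--Lu graphs the guarantee holds for every number of nodes, and we prove a matching lower bound. It also covers large stochastic block models, and critical graphs are allowed in both families. The algorithm shrinks the confidence radius of a node when many other nodes have similar estimates. Applied to ordinary bandits with many optimal arms, it closes the logarithmic gap between the upper and lower bounds of de Heide, Cheshire, M\'enard and Carpentier.
\end{abstract}

\section{Introduction}
A message placed in a large network may travel far beyond the part of the network that its sender can monitor. Olkhovskaya, Neu and Lugosi \cite{ONL} asked whether good starting points can nevertheless be learned from local measurements. In their model a new random graph is drawn in every round, the reward is the size of the component of the selected node, and the feedback is the degree of that node. Since the nodes are too numerous to try, the learner competes with the top $\alpha$-fraction of them.

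Their algorithm runs kl-UCB on about $\alpha^{-1}\log T$ random nodes. Its gap-dependent regret bound is of order $\log^2T$, or $\log^3T$ if $T$ is unknown, and its worst-case bound for known $T$ is of order $\sqrt{T/\alpha}\,\log T$. These bounds concern sufficiently large, noncritical block models and Chung--Lu models. The extended version \cite{LNO} adds Kronecker graphs and a richer feedback model, again by subsampling and away from criticality.

Sharper bounds are known for bandits with observed rewards in which a fraction $\alpha$ of the arms is optimal. Following \cite{CK,ZN,Ji1}, Ji, Di, Zhao and Gu \cite{Ji2} recently showed that the minimax regret is of order $\sqrt{T/\alpha}$ for $\alpha\le1/2$. When suboptimal arms have gap at least $\Delta$, the best results we know are those of de Heide, Cheshire, M\'enard and Carpentier \cite{dH}:
\[
O\pa{\frac{\log T\,\log(1/\Delta)}{\alpha\Delta}}\ \text{ for known $T$},
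\qquad
\Omega\pa{\frac{\log T}{\alpha\Delta}}\ \text{ for large $T$}.
\]

Our main result improves on this upper bound as well as on those of \cite{ONL}. We remove the factor $\log(1/\Delta)$, reduce $\log T$ to $\log(e+\alpha T\Delta^2)$, and dispense with knowledge of $T$. The same algorithm attains the minimax rate $\sqrt{T/\alpha}$. To convert these bounds into bounds on influence, we prove comparisons between degrees and component sizes that remain valid at criticality and, for Chung--Lu graphs, have no error term. Finally, we show that for bounded expected degrees and $\alpha<1/2$ the resulting rates cannot be improved.

We keep an important idea of \cite{dH}: when many sampled arms are good, it suffices that one of them has an optimistic index. Our new ingredient is to set the confidence level of an arm by counting the arms whose estimates are close to its own. This is related in spirit to the Benjamini--Hochberg rule \cite{BH}, to the allocation of error probability across gap scales by Chen and Li \cite{CL}, and to the confidence levels of Lattimore \cite{Lat}, which depend on the play counts of other arms.

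Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:local} compares local and global influence. Section~\ref{sec:alg} contains the algorithm and the regret bounds, which are analyzed in Section~\ref{sec:analysis} and discussed in Section~\ref{sec:disc}.

\section{Preliminaries}\label{sec:prelim}
Let $V=\{1,\dots,n\}$, and let $G$ be a random graph on $V$ in which each pair $\{a,b\}$ is an edge independently with unknown probability $p_{ab}$. Write $\CC_a$ for the component of $a$, and set
\[
c_a=\E|\CC_a|,\qquad \mu_a=\sum_{j\ne a}p_{aj},\qquad c^*=\max_a c_a .
\]
Round $t=1,2,\dots$ proceeds as follows:
\begin{enumerate}
\item the learner selects $A_t\in V$;
\item an independent copy $G_t$ of $G$ is drawn;
\item the learner is told the degree of $A_t$ in $G_t$, and earns, unobserved, the size of its component.
\end{enumerate}
Fix $\alpha\in(0,1)$. Let $c^*_\alpha$ and $\mu$ be the $\lceil(1-\alpha)n\rceil$-th smallest of the numbers $c_a$ and of the numbers $\mu_a$, respectively. More than $\alpha n$ nodes thus satisfy $\mu_a\ge\mu$. The \emph{$\alpha$-quantile regret} is
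\[
R^\alpha_T=\E\sum_{t=1}^T\pa{c^*_\alpha-c_{A_t}}.
\]
Define the gaps $\Delta_a=(c^*_\alpha-c_a)_+$ and $\delta_a=(\mu-\mu_a)_+$, and let $\Delta_{\max}=\max_a\Delta_a$. We assume that some $\delta_a$ is positive, and write $\delta$ for the smallest positive one. Our upper bounds hold for $\E\sum_t\Delta_{A_t}\ge R_T^\alpha$, which gives no credit for beating the quantile.

The letter $C$ denotes universal constants whose value may change from line to line. We use the function $\phi(\pi)=\pi\log(e/\pi)$, which increases from $0$ to $1$ on $[0,1]$.

\subsection{Stochastic block models}
Here $V$ is divided into communities $V_1,\dots,V_S$ of sizes $s_1n,\dots,s_Sn$, and $p_{ab}=K_{il}/n$ for $a\in V_i$, $b\in V_l$. The proportions $s_i>0$ and the symmetric matrix $K$ with positive entries do not depend on $n$. The model is subcritical, critical or supercritical according as the largest eigenvalue $\lambda$ of the matrix $(K_{il}s_l)$ is below, equal to or above $1$.

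\begin{assumption}\label{ass}
All off-diagonal entries of $K$ equal $k>0$. Moreover, with $\beta_i=s_i(K_{ii}-k)$, we have $\beta_i=\beta_l$ only if $K_{ii}=K_{ll}$.
\end{assumption}
The first part is Assumption~1 of \cite{ONL}. Since $\mu_a=k+\beta_i-K_{ii}/n$ for $a\in V_i$, the second part says that nonzero degree differences do not vanish as $n\to\infty$, a property also used in the proof of Theorem~1 of \cite{ONL}. We do not need their further assumption $K_{ii}\ge k$.

\subsection{Chung--Lu and nested models}
In the Chung--Lu model \cite{ChLu}, $p_{ab}=w_aw_b/n\le1$ for positive weights $w_a$. We put no other restriction on the weights. More generally, call a model \emph{nested} if any two nodes can be named $a,b$ so that $p_{aj}\le p_{bj}$ for all $j\notin\{a,b\}$. This holds whenever $p_{ab}$ is a symmetric nondecreasing function of the weights $w_a,w_b$.

\section{From local to global influence maximization}\label{sec:local}
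Degree feedback is useful if a small loss in expected degree can only cause a small loss in influence. We call a model \emph{$\Lambda$-aligned} if $\Delta_a\le\Lambda\delta_a$ for all $a$. The next two results establish this property.

\begin{proposition}\label{prop:cl}
In a nested model with any number of nodes, $\mu_a\le\mu_b$ implies
$0\le c_b-c_a\le c^*(\mu_b-\mu_a)$.
In a Chung--Lu model it implies, with $z_a$ the probability that $a$ is isolated,
\[
\frac{z_a\,c_b}{2(1+\mu_b)}\,(\mu_b-\mu_a)\le c_b-c_a\le\frac{c^*}{\max\{1,\mu_b\}}\,(\mu_b-\mu_a).
\]
\end{proposition}

\begin{proposition}\label{prop:sbm}
Consider a block model satisfying Assumption~\ref{ass}, with any value of $\lambda$, and let $\bar c=\frac1n\sum_ac_a$. There is $n_0=n_0(s,K)$ such that, for $n\ge n_0$, $\mu_a\le\mu_b$ implies
\[
0\le c_b-c_a\le\frac{2c_ac_b}{1+k\bar c}\,(\mu_b-\mu_a).
\]
\end{proposition}

The proofs are in Appendices~\ref{app:cl} and~\ref{app:sbm}. In each case, sorting the nodes by expected degree also sorts them by influence, so some node $b$ has both $\mu_b=\mu$ and $c_b=c^*_\alpha$. Comparing the other nodes with $b$ shows that the model is $\Lambda$-aligned with
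\begin{equation}\label{eq:Lambda}
\Lambda=\begin{cases}
c^* & \text{for nested models},\\
c^*/\max\{1,\mu\} & \text{for Chung--Lu models},\\
2(c^*)^2/(1+k\bar c)\le 2c^*/(k\min_is_i) & \text{for block models with } n\ge n_0 .
\end{cases}
\end{equation}
For subcritical block models, Proposition~1 of \cite{ONL} states the coefficient $2c^*$. That value is too small in general, as an example at the end of Appendix~\ref{app:sbm} shows.

\section{Algorithm and main results}\label{sec:alg}
Algorithm~\ref{alg} works with \emph{arms}. Each arm carries an independent uniformly random node and keeps its own statistics, even if another arm carries the same node. Arms come in cohorts of doubling size. Later cohorts are penalized, so that they are explored only coarsely. We estimate square roots of expected degrees, which is the classical way of stabilizing the variance of counts.

\begin{algorithm}[ht]
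\caption{\alg}\label{alg}
\textbf{Parameter:} $\alpha$. Set $m=\lceil8/\alpha\rceil$ and $\omega_t=\sqrt{m/t}$.\\
\textbf{Cohorts:} For $h\in\{1,2,4,8,\dots\}$, cohort $h$ consists of $mh$ arms. It is \emph{open} in round $t$ if $h=1$ or $2^h\omega_t\le1$.\\
\textbf{For} $t=1,2,\dots$, \textbf{repeat}
\begin{enumerate}
\item For each arm $x$ of an open cohort $h$, let $N_x$ be its number of plays so far. If $N_x=0$, set $U_x(t)=\infty$. Otherwise let $Z_x$ be the square root of its average observed degree, and let
\[
M_x(r)=\#\{y\text{ in cohort }h:\ N_y\ge1,\ |Z_y-Z_x|\le r/2\}.
\]
Let $r_x$ be the infimum of the $r>0$ satisfying
\begin{equation}\label{eq:radius}
N_x\,r^2\ \ge\ 16\log\frac{8m\max\{h,\log_2(r/\omega_t)\}}{M_x(r)},
\end{equation}
and set $U_x(t)=Z_x+r_x-2^h\omega_t$.
\item Play an arm with the largest index $U_x(t)$: select its node and record the degree.
\end{enumerate}
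\end{algorithm}

To state the guarantee, let $\pi_j$, for $j\ge1$, be the fraction of nodes with $2^{-j}\mu<\delta_a\le2^{1-j}\mu$.

\begin{theorem}\label{thm:main}
In every $\Lambda$-aligned model and for every $T\ge1$, \alg{} satisfies
\begin{equation}\label{eq:main}
R^\alpha_T\le C\Lambda\min\left\{\frac{\mu}{\alpha\delta}\log\pa{e+\frac{\alpha T\delta^2}{\mu}},\ \sqrt{\frac{\mu T}{\alpha}}\right\}
+C\,\II{\mu\ge1}\frac{\Delta_{\max}}{\alpha}\log(e+\alpha T).
\end{equation}
The inequality also holds with the minimum replaced by
\begin{equation}\label{eq:refined}
\frac{\mu}{\alpha\delta}+\frac1\alpha\sum_{j\ge1}2^j\phi(\pi_j)\log\pa{e+\alpha T\mu4^{-j}}.
\end{equation}
\end{theorem}

By \eqref{eq:Lambda}, the theorem applies to all models of Section~\ref{sec:prelim}. For Chung--Lu graphs it takes the following form.

\begin{corollary}\label{cor:cl}
In every Chung--Lu model, for all $n$ and $T$,
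\[
R^\alpha_T\le Cc^*\min\left\{\frac{\mu}{\alpha\delta}\log\pa{e+\frac{\alpha T\delta^2}{\mu}},\ \sqrt{\frac{\min\{1,\mu\}\,T}{\alpha}}\right\}.
\]
\end{corollary}

The analysis also applies outside graphs. The setting of \cite{dH} is the case of the next result in which $\nu$ is the largest mean.

\begin{corollary}\label{cor:res}
Consider a reservoir of arms with rewards in $[0,1]$ and means $\nu_a$. Suppose that a random arm has mean at least $\nu$ with probability at least $\alpha$, and that no mean lies in $(\nu-\Delta,\nu)$, where $\Delta\in[0,1]$. Run \alg{} on arms drawn from the reservoir, with $Z_x$ the average reward. Then, for every $T$,
\[
\E\sum_{t=1}^T(\nu-\nu_{A_t})_+\le C\min\left\{\frac{\log(e+\alpha T\Delta^2)}{\alpha\Delta},\ \sqrt{\frac T\alpha}\right\}.
\]
\end{corollary}

Our second theorem is a converse to Corollary~\ref{cor:cl}.

\begin{theorem}\label{thm:lower}
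Let $\alpha<1/2$, $0<\delta_0\le\mu_0/4$ and $T\ge1$, and let $n$ be a sufficiently large multiple of $\lceil1/\alpha\rceil-1$. For every algorithm there is a Chung--Lu model on $n$ nodes, with all expected degrees in $[\mu_0/3,\mu_0]$ and with $\delta=\delta_0+O(1/n)$, in which
\[
R^\alpha_T\ge\frac{e^{-\mu_0}}{50(1+\mu_0)}\cdot c^*\,\frac{\mu_0}{\alpha\delta_0}\log\pa{1+\frac{\alpha T\delta_0^2}{\mu_0}}.
\]
\end{theorem}

For bounded $\mu_0$, this matches the first bound of Corollary~\ref{cor:cl} whenever $\alpha T\delta_0^2\ge\mu_0$. The choice $\delta_0=\sqrt{\mu_0/(\alpha T)}$, allowed once $\alpha T\mu_0\ge16$, matches the second.

\section{Analysis}\label{sec:analysis}
Write $\nu_a=\sqrt{\mu_a}$ and $\nu=\sqrt\mu$, and let $N_W(T)$ count the rounds $t\le T$ with $A_t\in W$. All our upper bounds come from one estimate, which holds for arbitrary edge probabilities.

\begin{theorem}[Number of suboptimal plays]\label{thm:plays}
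Let $\varepsilon\in(0,1]$, and let $W$ be a set of $\pi n$ nodes, all with $\nu_a\le\nu-\varepsilon$. Then, for every $T$,
\[
\E N_W(T)\le\frac{C}{\alpha\varepsilon^2}\Bigl(1+\phi(\pi)\log(e+\alpha T\varepsilon^2)\Bigr).
\]
\end{theorem}

Two observations drive the proof. First, arms with similar means end up with similar estimates. The $i$-th of them to do so has $M_x\ge i$, so the logarithm in \eqref{eq:radius} is small on average over these arms. Second, a cohort cannot be crowded at many different distances below $\nu$ at once. The occupation frequencies of the distance scales sum to one, and they serve as weights in a union bound over scales. These weights depend on the data, but accounting for this costs only a constant factor per good arm.

Theorem~\ref{thm:plays} is proved in Appendix~\ref{app:plays}, and Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}. Here we derive the regret bounds.

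\begin{proof}[Proof of Theorem~\ref{thm:main}]
Nodes with $\nu-\nu_a\ge1$ exist only if $\mu\ge1$. By Theorem~\ref{thm:plays} with $\varepsilon=1$, they contribute at most the last term of \eqref{eq:main}.

Let $W_j$ consist of the remaining nodes with $2^{-j}\mu<\delta_a\le2^{1-j}\mu$. These satisfy
$1>\nu-\nu_a\ge\delta_a/(2\nu)>2^{-j-1}\nu$ and $\Delta_a\le2^{1-j}\Lambda\mu$.
If $W_j$ is nonempty, Theorem~\ref{thm:plays} applies with $\varepsilon=2^{-j-1}\nu$ and bounds its contribution by
\begin{equation}\label{eq:shell}
\frac{C\Lambda}{\alpha}\,2^j\Bigl(1+\phi(\pi_j)\log(e+\alpha T\mu4^{-j})\Bigr).
\end{equation}
Since $\phi\le1$ and $\log(e+4^iy)\le\log(e+y)+i\log4$, for any $J\ge0$ the sets $W_j$ with $j\le J$ together contribute at most
\begin{equation}\label{eq:upto}
\frac{C\Lambda}{\alpha}\,2^J\log(e+\alpha T\mu4^{-J}).
\end{equation}
First choose $J$ with $2^{-J}\mu<\delta\le2^{1-J}\mu$, so that $W_j$ is empty for $j>J$. Summing \eqref{eq:shell} gives \eqref{eq:refined}, while \eqref{eq:upto} gives the first bound in \eqref{eq:main}.

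For the second bound, if $\alpha T\mu<1$, then $R_T^\alpha\le\Lambda\mu T\le\Lambda\sqrt{\mu T/\alpha}$. Otherwise choose $J\ge0$ with $2^J\le\sqrt{\alpha T\mu}<2^{J+1}$. The sets $W_j$ with $j>J$ contribute at most $2^{-J}\Lambda\mu T$. Both this and \eqref{eq:upto} are at most $C\Lambda\sqrt{\mu T/\alpha}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cl}]
Take $\Lambda=c^*/\max\{1,\mu\}$. It remains to absorb the last term of \eqref{eq:main} when $\mu\ge1$, using $\Delta_{\max}\le c^*$. With $z=\delta/\mu\le1$,
\[
\log(e+\alpha T)\le\log(e+\alpha Tz^2)+2\log\frac1z\le\frac{2\mu}{\delta}\log\pa{e+\frac{\alpha T\delta^2}{\mu}}.
\]
Also $\alpha^{-1}\log(e+\alpha T)\le2\sqrt{T/\alpha}$ if $\alpha T\ge1$. If $\alpha T<1$, the whole regret is at most $c^*T\le c^*\sqrt{T/\alpha}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:res}]
The proof of Theorem~\ref{thm:plays} uses the distribution of the observations only through Lemma~\ref{lem:conc} below. For averages of $[0,1]$-valued rewards, that lemma follows from Hoeffding's lemma and Ville's inequality. So Theorem~\ref{thm:plays} holds, with $\pi$ the reservoir probability of $W$. Applied to the arms with $2^{-j}<\nu-\nu_a\le2^{1-j}$, it gives \eqref{eq:shell} with $\Lambda=\mu=1$. We conclude as in Theorem~\ref{thm:main}, with $\Delta$ in place of $\delta$.
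\end{proof}

\section{Discussion}\label{sec:disc}
\paragraph{Instance-dependent and worst-case regret bounds.}
On a fixed instance our bound grows as $\log T$, compared with $\log^2T$ and $\log^3T$ in the two theorems of \cite{ONL}. In Corollary~\ref{cor:res}, the rate $\sqrt{T/\alpha}$ is that of \cite{Ji2}. The gap-dependent rate is new, as is attaining both with one algorithm. We have not optimized the universal constants, which are large.

\paragraph{Dependence on graph parameters.}
The largest expected degree, which appears in the worst-case bounds of \cite{ONL}, is replaced by the quantile $\mu$. For Chung--Lu graphs the regret is at most $Cc^*\sqrt{T/\alpha}$ whatever the weights. This matters for power-law weights, where the largest expected degree grows with $n$.

\paragraph{Tightness of the bounds.}
Theorem~\ref{thm:lower} establishes optimality over the class of Chung--Lu models with a given gap and bounded expected degrees. We do not claim that \eqref{eq:refined} is optimal for each individual gap distribution. Nor do we claim optimality for $\alpha$ near $1$, where \cite{Ji2} obtain a smaller minimax rate for observed rewards.

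\paragraph{Assumptions.}
The algorithm needs $\alpha$, and adaptation to this parameter is known to be impossible for bandits with many optimal arms \cite{ZN,dH}. The authors of \cite{ONL} expected their requirement of large $n$ to be removable. Proposition~\ref{prop:cl} confirms this for Chung--Lu models. For block models we still need $n\ge n_0$, although $n_0$ does not depend on $T$.

\appendix

\section{The proof of Proposition~\ref{prop:cl}}\label{app:cl}
Let $a\ne b$. Since $\mu_b-\mu_a=\sum_{j\ne a,b}(p_{bj}-p_{aj})\ge0$, nestedness gives $p_{aj}\le p_{bj}$ for all $j\ne a,b$. Condition on the graph $G-\{a,b\}$, and let $D$ range over its components. A node $v\in\{a,b\}$ is joined to $D$ with probability
\[
q_v(D)=1-\prod_{j\in D}(1-p_{vj}),
\]
independently over all pairs $(v,D)$. The difference $|\CC_b|-|\CC_a|$ vanishes unless the edge $ab$ is absent and no $D$ is joined to both nodes. In that case it equals the total size of the components joined to $b$ minus that of the components joined to $a$. Hence
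\begin{equation}\label{eq:identity}
c_b-c_a=(1-p_{ab})\,\E\sum_D|D|\bigl(q_b(D)-q_a(D)\bigr)\prod_{D'\ne D}\bigl(1-q_a(D')q_b(D')\bigr).
\end{equation}
Now $0\le q_b(D)-q_a(D)\le\sum_{j\in D}(p_{bj}-p_{aj})$, and $D\subseteq\CC_j$ for $j\in D$. Therefore
\[
0\le c_b-c_a\le\sum_{j\ne a,b}(p_{bj}-p_{aj})c_j\le c^*(\mu_b-\mu_a).
\]

For the Chung--Lu model we may assume $\mu_a<\mu_b$. Put $u=\mu_b-p_{ab}>0$ and $\theta=1-w_a/w_b=(\mu_b-\mu_a)/u$. For fixed $D$, the function $f(x)=1-\prod_{j\in D}(1-xp_{bj})$ is concave on $[0,1]$ and vanishes at $0$, so $f(x)\ge xf(1)$. We have $q_b(D)=f(1)$ and $q_a(D)=f(1-\theta)$. Comparing factors also gives $1-f(1)\le(1-f(1-\theta))(1-f(\theta))$. These facts yield
\[
\theta\,q_b(D)\bigl(1-q_a(D)\bigr)\le q_b(D)-q_a(D)\le\theta\,q_b(D).
\]
Let $X=\E\sum_D|D|q_b(D)$. As $(1-p_{ab})\prod_D(1-q_a(D))=z_a$, identity \eqref{eq:identity} implies
\begin{equation}\label{eq:sandwich}
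z_a\frac Xu(\mu_b-\mu_a)\le c_b-c_a\le(1-p_{ab})\frac Xu(\mu_b-\mu_a).
\end{equation}
The expected size of the component of $b$ in $G-a$ is $1+X$, so $u\le X\le c^*$. If $\mu_b\ge1$, then $(1-p_{ab})/u\le1/\mu_b$, which completes the upper bound.

Finally, $\CC_b$ is contained in the union of the component of $b$ in $G-a$ and the component of $a$ in $G-b$. Since $q_a\le q_b$, this gives $c_b\le2(1+X)$. Using $X\ge u$,
\[
\frac Xu\ge\frac{1+X}{1+u}\ge\frac{c_b}{2(1+\mu_b)},
\]
and the lower bound follows from \eqref{eq:sandwich}.\qed

\section{The proof of Proposition~\ref{prop:sbm}}\label{app:sbm}
We will find numbers $y_1,\dots,y_S$ such that, as $n\to\infty$,
\begin{equation}\label{eq:y}
\frac{1+k\bar c}{c_a}\to y_i\quad(a\in V_i),
\qquad\text{and}\qquad
0<y_i-y_l\le\beta_l-\beta_i\quad\text{if }\beta_i<\beta_l .
\end{equation}
This suffices. Let $a\in V_i$ and $b\in V_l$. If $\beta_i=\beta_l$, Assumption~\ref{ass} gives $K_{ii}=K_{ll}$, and either this value is $k$ or $s_i=s_l$. In both cases a permutation preserving the law of $G$ maps $a$ to $b$, so $\mu_a=\mu_b$ and $c_a=c_b$. Otherwise, for large $n$, $\mu_a\le\mu_b$ means $\beta_i<\beta_l$. Then $\mu_b-\mu_a\to\beta_l-\beta_i$, and the claim follows from
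\[
c_b-c_a=\frac{c_ac_b}{1+k\bar c}\bigl(y_i-y_l+o(1)\bigr).
\]

\paragraph{The case $\lambda\le1$.}
We first exclude large components by an exploration martingale, a standard device for critical graphs (see, e.g., \cite{NP}).

\begin{lemma}\label{lem:second}
If $\lambda\le1$, then $\E|\CC_a|^2=o(n)\,c_a$, uniformly in $a$.
\end{lemma}
\begin{proof}
Let $u$ be the positive right eigenvector of $(K_{il}s_l)$ with largest entry $1$, viewed as a function on nodes. Put $\bar K=\max K_{il}$ and $\kappa=\min K_{il}\cdot\min u$. Explore $\CC_a$ as follows. In step $t$, take a discovered but unprocessed node $v$ and reveal its edges to the undiscovered nodes. Let $\xi_t$ be the total $u$-weight of the newly discovered nodes minus $u_v$.

At least $t$ nodes are already discovered when step $t$ begins, so the sum of $p_{vj}u_j$ over undiscovered $j$ is at most $\lambda u_v-\kappa t/n$. Since $e^x\le1+x+x^2$ on $[0,1]$, for $\theta\in[0,1]$ we get
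\[
\E\bigl[e^{\theta\xi_t}\mid\text{past}\bigr]\le\exp\pa{-\theta\kappa t/n+\bar K\theta^2}.
\]
If $|\CC_a|\ge r$, the exploration lasts at least $r$ steps and $\sum_{t\le r}\xi_t\ge-1$. For $r\le n$, Markov's inequality with $\theta=\kappa r/(4\bar Kn)$ gives
\[
\PP{|\CC_a|\ge r}\le\exp\pa{1-\frac{\theta\kappa r^2}{2n}+\bar Kr\theta^2}=\exp\pa{1-\frac{\kappa^2r^3}{16\bar Kn^2}}.
\]
Taking $r=\lceil n^{3/4}\rceil$ shows $\E|\CC_a|^2\le rc_a+o(1)$, and $c_a\ge1$.
\end{proof}

Fix $a\in V_i$. Let $D$ now range over the components of $G-a$, and let $\CC'_j$ be the one containing $j$. Then $c_a=1+\E\sum_D|D|q_a(D)$. With $x_D=\sum_{j\in D}p_{aj}\le\bar K|D|/n$, we have $x_D-x_D^2\le q_a(D)\le x_D$. Thus
\[
\Bigl|c_a-1-\sum_{j\ne a}p_{aj}\E|\CC'_j|\Bigr|\le\frac{\bar K}{n}\sum_{j\ne a}p_{aj}\E|\CC_j|^2.
\]
Moreover, the nodes of $V_i\setminus\{j\}$ are exchangeable, so
\[
0\le c_j-\E|\CC'_j|\le\E\bigl[|\CC_j|\,\II{a\in\CC_j}\bigr]\le\frac{\E|\CC_j|^2}{s_in-1}.
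\]
By Lemma~\ref{lem:second},
\[
c_a=1+(1+o(1))\sum_{j\ne a}p_{aj}c_j=(1+o(1))\pa{1+k\bar c+\beta_ic_a}.
\]
Dividing by $c_a$ proves \eqref{eq:y} with $y_i=1-\beta_i$.

\paragraph{The case $\lambda>1$.}
We use the following results of \cite[Theorems 3.1, 3.6, 6.2 and 9.10]{BJR}. The system $\rho_i=1-\exp(-\sum_lK_{il}s_l\rho_l)$ has a unique positive solution. With probability tending to one, the largest component contains $(s_i\rho_i+o(1))n$ nodes of $V_i$, and the second largest has $o(n)$ nodes.

Put $\bar\rho=\sum_is_i\rho_i$. Averaging $|\CC_a|$ over $a\in V_i$ gives $c_a/n\to\bar\rho\rho_i$, and hence $\bar c/n\to\bar\rho^2$. The limit in \eqref{eq:y} is therefore $y_i=k\bar\rho/\rho_i$. The equation for $\rho_i$ can be written as
\[
\beta_i=\psi(\rho_i)-k\bar\rho/\rho_i,\qquad\psi(x)=-\frac{\log(1-x)}{x}.
\]
Both $\psi(x)$ and $-k\bar\rho/x$ increase on $(0,1)$. So $\beta_i<\beta_l$ implies $\rho_i<\rho_l$, and then $0<y_i-y_l\le\beta_l-\beta_i$.\qed

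\paragraph{An example.}
Take two equal communities with $k=0.05$, $\beta_1=0.8$ and $\beta_2=0.9$, so that $\lambda\le0.95$. For $a\in V_1$, \eqref{eq:y} gives $c_a/c^*\to y_2/y_1=1/2$, while the degree difference tends to $0.1$. The coefficient relating the two differences is thus asymptotically $5c^*$, which exceeds $2c^*$.

\section{The proof of Theorem~\ref{thm:plays}}\label{app:plays}
Since the graphs $G_t$ are independent, we may give each arm $x$ its own i.i.d.\ sequence of observations, drawn in advance. Given the nodes of the arms, these sequences are independent. Let $Z_{x,s}$ be the value of $Z_x$ after $s$ observations, and write $\nu_x$ for $\nu_a$ when $x$ carries node $a$.

\begin{lemma}\label{lem:conc}
Given the node of $x$, for all real $s_0,u>0$, each of the events
\[
\{\exists s\ge s_0:\ Z_{x,s}\ge\nu_x+u\},\qquad\{\exists s\ge s_0:\ Z_{x,s}\le\nu_x-u\}
\]
has probability at most $e^{-s_0u^2}$.
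\end{lemma}
\begin{proof}
Put $v=\nu_x$. The case $v=0$ is trivial. As observed in \cite{ONL}, a degree $Y$ is a sum of independent Bernoulli variables and so satisfies $\E e^{\theta Y}\le\exp(v^2(e^\theta-1))$ for all real $\theta$. Hence $\exp\bigl(s\theta Z_{x,s}^2-sv^2(e^\theta-1)\bigr)$ is a nonnegative supermartingale started at $1$.

Let $y=v\pm u$ be the threshold in question. If $y>0$, take $\theta=\log(y/v)$. On the event, for some $s\ge s_0$ the exponent is at least
\[
s\bigl(y^2\log(y/v)-v(y-v)\bigr)\ge s(y-v)^2\ge s_0u^2,
\]
because $\log(y/v)\ge1-v/y$. Ville's inequality gives the claim. The case $y=0$ follows by letting $u\uparrow v$, and for $y<0$ the event is empty.
\end{proof}

We also record that
\begin{equation}\label{eq:mono}
\text{inequality \eqref{eq:radius} fails for $r<r_x$ and holds for $r>r_x$.}
\end{equation}
Indeed, let $L(r)$ be the logarithm on its right side. Since $1\le M_x(r)\le mh$, we have $L(r)\ge\log8>2$. Since $M_x$ is nondecreasing, for $r'\ge r$ we have $L(r')\le L(r)+\log_2(r'/r)\le L(r)\,r'/r$. So $r^2/L(r)$ increases to infinity, which proves \eqref{eq:mono}.

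As in the analysis of MOSS \cite{AB,DP}, we count separately the rounds in which all indices are too low (Steps 1 and 2) and those in which a poor arm has a high index (Step 3).

\paragraph{Step 1.}
We show that for every round $t$ and every cohort $h$ open in that round,
\begin{equation}\label{eq:optimism}
\PP{U_x(t)<\nu-2^{h+1}\omega_t\text{ for all $x$ in cohort $h$}}\le e^{-4h}.
\end{equation}
Condition on the nodes of the arms. Let $\mathcal G$ be the set of arms of the cohort with $\nu_x\ge\nu$, and let $g=|\mathcal G|$. For integers $d\ge h$ put $u_d=2^d\omega_t$. For $x\in\mathcal G$, let $\sigma_{x,d}$ be the last $s$ with $Z_{x,s}\le\nu-u_d$, or $0$ if there is none. By Lemma~\ref{lem:conc}, $\PP{\sigma_{x,d}u_d^2\ge z}\le e^{-z}$ for all $z>0$. Hence
\[
E_{x,d}=\exp\pa{\sigma_{x,d}u_d^2/2}\quad\text{satisfies}\quad\E E_{x,d}\le2.
\]
These variables are independent for distinct arms.

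Suppose that the event in \eqref{eq:optimism} occurs. Then every arm of the cohort has been played, and $\zeta_x=\nu-Z_x$ satisfies $\zeta_x>r_x+u_h$. Define the \emph{scale} $d(x)\ge h$ by $u_{d(x)}\le\zeta_x<2u_{d(x)}$, and put
\[
f_d=\frac{\#\{y\text{ in cohort }h:\ |d(y)-d|\le1\}}{3mh},\qquad\text{so that}\quad\sum_{d\ge h}f_d\le1.
\]
If $|Z_y-Z_x|\le\zeta_x/2$, then $\zeta_y\in[\zeta_x/2,3\zeta_x/2]$, and so $|d(y)-d(x)|\le1$. Thus, for $d=d(x)$, the number $M=M_x(\zeta_x)$ is at most $3mhf_d$. It is also at most $mh$, so $M^2\le3m^2h^2f_d$.

For $x\in\mathcal G$ and $d=d(x)$ we have $\sigma_{x,d}\ge N_x$. Applying \eqref{eq:mono} at $r=\zeta_x$ gives
\[
4\sigma_{x,d}u_d^2\ge N_x\zeta_x^2\ge16\log\frac{8md}{M},
\qquad\text{hence}\qquad
E_{x,d}\ge\frac{64m^2d^2}{M^2}\ge\frac{16d^2}{h^2f_d}.
\]
Let $g_d$ be the number of arms of $\mathcal G$ at scale $d$, and let $\Gamma=g!/\prod_dg_d!$. The multinomial theorem gives $\Gamma\prod_df_d^{g_d}\le1$. Multiplying over $\mathcal G$, we obtain
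\begin{equation}\label{eq:product}
\prod_{x\in\mathcal G}E_{x,d(x)}\ge16^g\,\Gamma\prod_{d\ge h}(d/h)^{2g_d}.
\end{equation}

The frequencies $f_d$ no longer appear: the right side depends only on the map $d(\cdot):\mathcal G\to\{h,h+1,\dots\}$. For each fixed map, Markov's inequality bounds the probability of \eqref{eq:product} by $8^{-g}\Gamma^{-1}\prod_d(h/d)^{2g_d}$. Exactly $\Gamma$ maps share a given sequence $(g_d)$. A union bound over all maps therefore bounds the conditional probability of our event by
\[
4^{-g}\sum_{(g_d):\,\sum g_d=g}\ \prod_{d\ge h}\pa{\frac{h^2}{2d^2}}^{g_d}
\le4^{-g}\prod_{d\ge h}\pa{1-\frac{h^2}{2d^2}}^{-1}
\le4^{-g}\exp\Bigl(\sum_{d\ge h}\frac{h^2}{d^2}\Bigr)\le4^{-g}e^{2h}.
\]
Here we used $(1-z)^{-1}\le e^{2z}$ on $[0,1/2]$. The bound holds trivially if $g=0$. Each of the $mh$ arms lies in $\mathcal G$ independently with probability at least $\alpha$, so $\E4^{-g}\le e^{-3\alpha mh/4}\le e^{-6h}$. This proves \eqref{eq:optimism}.

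\paragraph{Step 2.}
Call round $t$ \emph{pessimistic} if all its indices are below $\nu-\varepsilon/2$. Put $b_t=\varepsilon/(4\omega_t)$. For $t\ge64m/\varepsilon^2$ we have $b_t\ge2$, so there is a largest $h\in\{1,2,4,\dots\}$ with $2^h\le b_t$. This cohort is open because $\varepsilon\le1$, and $2^{h+1}\omega_t\le\varepsilon/2$. By maximality $4^h>b_t$. So \eqref{eq:optimism} bounds the probability that round $t$ is pessimistic by
\[
e^{-4h}\le4^{-5h/2}\le b_t^{-5/2}=\pa{\frac{16m}{\varepsilon^2t}}^{5/4}.
\]
Summing over $t$, the expected number of pessimistic rounds is at most $Cm/\varepsilon^2$.

\paragraph{Step 3.}
Let $\epsilon'>0$ be arbitrary, and let $W'$ be a set of $\pi'n>0$ nodes with $\epsilon'\le\nu-\nu_a<2\epsilon'$. Let $Q$ count the rounds $t\le T$ in which the selected arm carries a node of $W'$, has been played before, and has index at least $\nu-\epsilon'/2$. We show that
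\begin{equation}\label{eq:Q}
\E Q\le\frac{Cm\,\phi(\pi')}{\epsilon'^2}\,\ell,\qquad\text{where }\ell=\max\{1,\log_2(\epsilon'/\omega_T)\}.
\end{equation}
Fix a cohort $h$, let $Q_h$ be its contribution to $Q$, and put
\[
\gamma=\epsilon'/2+2^h\omega_T,\qquad\eta=\gamma/12,\qquad H=\max\{h,\ell\}.
\]
Since $\gamma/2\le2^H\omega_T$, we have $\max\{h,\log_2(\gamma/(2\omega_t))\}\le H$ for all $t\le T$.

Consider the arms of the cohort that carry nodes of $W'$. Their expected number is $\pi'mh$. Their values $\nu_x$ lie in a fixed interval of length $\epsilon'\le24\eta$, which we divide into $24$ \emph{cells} of length at most $\eta$.

Let $\tau_x$ be the last $s$ with $|Z_{x,s}-\nu_x|\ge\eta$, or $0$ if there is none. Call $x$ \emph{settled} once $N_x>\tau_x$. From then on, $|Z_x-\nu_x|<\eta$ forever. An arm contributes at most $\tau_x$ to $Q_h$ before it settles. Given its node, Lemma~\ref{lem:conc} yields
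\[
\E\tau_x\le\sum_{s\ge1}2e^{-s\eta^2}\le288/\gamma^2.
\]

Suppose that $x$ is the $i$-th arm of its cell to settle. The estimates of settled arms in one cell differ by at most $3\eta=\gamma/4$. Hence $M_x(\gamma/2)\ge i$ in every round in which $x$ is settled. If $x$ contributes to $Q_h$ in such a round $t$, then
\[
r_x\ge\nu-\epsilon'/2+2^h\omega_t-Z_x\ge\gamma-\eta>\gamma/2.
\]
By \eqref{eq:mono}, inequality \eqref{eq:radius} fails at $r=\gamma/2$, so $1\le N_x<64\gamma^{-2}\log(8mH/i)$. The settled arms of a cell containing $J$ arms therefore contribute at most
\[
\frac{64}{\gamma^2}\sum_{i=1}^J\log\frac{8mH}{i}\le\frac{64}{\gamma^2}\,J\log\frac{8emH}{J}.
\]
The right side is concave in $J$. Applying Jensen's inequality over the $24$ cells and the random nodes gives
\[
\E Q_h\le\frac{\pi'mh}{\gamma^2}\pa{288+64\log\frac{192eH}{\pi'h}}\le\frac{Cm\,\phi(\pi')}{\gamma^2}\,h\log\frac{eH}{h}.
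\]
It remains to sum over the powers of two $h$. For $h\le\ell$ we use $\gamma\ge\epsilon'/2$ and
$\sum_{h\le\ell}h\log(e\ell/h)\le\sum_{h\le\ell}2\sqrt{h\ell}\le C\ell$.
For $h>\ell$ we use $H=h$, $\gamma\ge2^h\omega_T\ge2^{h-\ell}\epsilon'$ and $\sum_{h>\ell}h4^{\ell-h}\le C\ell$. This proves \eqref{eq:Q}.

\paragraph{Step 4.}
We now bound $N_W(T)$, using $8/\alpha\le m\le9/\alpha$. The cohorts open by round $T$ contain at most $2m\max\{1,\log_4(T/m)\}$ arms. First plays of arms thus contribute, in expectation, at most
\[
\frac{C\pi}{\alpha}\log(e+\alpha T)\le\frac{C\phi(\pi)}{\alpha\varepsilon^2}\log(e+\alpha T\varepsilon^2),
\]
by concavity of the logarithm. Pessimistic rounds contribute at most $C/(\alpha\varepsilon^2)$, by Step 2.

In every other round, the selected arm has been played before and has index at least $\nu-\varepsilon/2$. For $j\ge0$, apply \eqref{eq:Q} with $\epsilon'=2^j\varepsilon$ and $W'=\{a\in W:\epsilon'\le\nu-\nu_a<2\epsilon'\}$. Since $\phi$ is increasing, these rounds contribute at most
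\[
\frac{C\phi(\pi)}{\alpha\varepsilon^2}\sum_{j\ge0}4^{-j}\log(e+4^j\alpha T\varepsilon^2)\le\frac{C\phi(\pi)}{\alpha\varepsilon^2}\log(e+\alpha T\varepsilon^2).
\]
Adding the three contributions proves the theorem.\qed

\section{The proof of Theorem~\ref{thm:lower}}\label{app:lower}
We combine a standard change of measure, of the kind used in \cite{dH}, with the lower bound in Proposition~\ref{prop:cl}. Let $B=\lceil1/\alpha\rceil-1$, so that $2\le B<1/\alpha$ and $B-1\ge1/(3\alpha)$. Divide $V$ into $B$ equal blocks.

We define $B$ models through target degrees $d_a$. In model $1$, $d_a=\mu_0-\delta_0$ on block $1$ and $d_a=\mu_0-2\delta_0$ elsewhere. Model $i\ge2$ differs only in that $d_a=\mu_0$ on block $i$. In each model take $w_a=d_a/(\frac1n\sum_jd_j)^{1/2}$. Then $\mu_a=d_a-d_a^2/\sum_jd_j$, so for large $n$ the expected degrees and the gap are as stated.

By Proposition~\ref{prop:cl}, the most influential nodes of model $i$ are those of block $i$. There are more than $\alpha n$ of them, so $c^*_\alpha=c^*$. Since $z_a\to e^{-d_a}\ge e^{-\mu_0}$, the same proposition shows that every node $a$ outside block $i$ has
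\begin{equation}\label{eq:cost}
c^*_\alpha-c_a\ge(1-o(1))\frac{e^{-\mu_0}}{2(1+\mu_0)}\,c^*\delta_0.
\end{equation}

Suppose first that selecting $a$ returns a Poisson variable of mean $d_a$. Let $P_i$ be the law of the resulting history in model $i$, let $L_i$ be the expected number of plays outside block $i$ under $P_i$, and put $L=\max_iL_i$. Some block $i\ge2$ is played at most $L/(B-1)\le3\alpha L$ times in expectation under $P_1$. The relative entropy of a Poisson law of mean $x$ with respect to one of mean $y$ is at most $(x-y)^2/y$. By the chain rule,
\[
\mathrm{KL}(P_1\|P_i)\le\xi,\qquad\text{where }\xi=12\alpha L\delta_0^2/\mu_0.
\]
The Bretagnolle--Huber inequality \cite[Theorem 14.2]{LS} states that $P(F)+P'(F^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $F$. Let $F$ be the event that block $1$ is played fewer than $T/2$ times. Then
\[
2L\ge L_1+L_i\ge\frac T2\bigl(P_1(F)+P_i(F^c)\bigr)\ge\frac T4e^{-\xi}.
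\]
Hence $e^{2\xi}-1\ge\xi e^\xi\ge\alpha T\delta_0^2/\mu_0$, which gives
\[
L\ge\frac{\mu_0}{24\alpha\delta_0^2}\log\pa{1+\frac{\alpha T\delta_0^2}{\mu_0}}.
\]

By Le Cam's inequality, the degree of $a$ is within total variation distance $\sum_jp_{aj}^2+|d_a-\mu_a|=O(1/n)$ of a Poisson variable of mean $d_a$. Coupling round by round, the return to true degree feedback changes each $L_i$ by $O(T^2/n)$, uniformly over algorithms. Take the model attaining $L$, multiply by \eqref{eq:cost}, and let $n$ be large.\qed

\end{document}
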